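# Server Cloud Scheduling with a Constant Cut: Nearly Tight Running Times under SETH

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Server Cloud Scheduling, the $n$ jobs of a task graph are divided between one free server and a paid, parallel cloud. Maack, Meyer auf der Heide and Pukrop gave an FPTAS for the makespan under a strict budget when the largest directed cut has constant size $\psi$. It runs in time $\tilde O(n^{4\psi+4}\varepsilon^{-(2\psi+3)})$. We reduce this to $\tilde O(n\cdot(n/\varepsilon)^{\psi})$. Our main result is that little more is possible. Under the Strong Exponential Time Hypothesis (SETH), time $O((n/\varepsilon)^{\psi-\delta})$ is impossible for all fixed $\psi\ge2$ and $\delta>0$. This holds even for $\psi$ parallel chains and with $1/\varepsilon$ fixed to any positive rational power of $n$.

If the cost may also be approximated within a constant factor, the best exponent of $1/\varepsilon$ for $\psi\ge 2$ is $\psi-1$ under SETH. With a strict deadline and $\psi=2$, the cost cannot be approximated in polynomial time within any factor $2^{\mathrm{poly}(n)}$ unless P = NP.

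## 1 Introduction

Maack, Meyer auf der Heide and Pukrop [1] introduced Server Cloud Scheduling (SCS) to study precedence constraints and communication delays together with rented computing power. Their main algorithm is a dynamic program for task graphs in which only a constant number $\psi$ of edges can lead from finished to unfinished jobs. It gives an FPTAS for the makespan. It also gives optimal cost if the deadline may be exceeded by a factor $1+\varepsilon$.

For each of these edges, the program remembers a position in the graph and a point in time. The positions put $\psi$ into the exponent of $n$, and the times put it into the exponent of $1/\varepsilon$. It is not clear that the two effects have to multiply. Knapsack, which is the source of the hardness of SCS on a single chain, has approximation schemes with the additive running time $\tilde O(n+\varepsilon^{-2})$ [9, 11]. We show that for SCS with $\psi\ge2$ the effects do multiply, assuming SETH.

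### 1.1 Problem

An instance is an acyclic task graph with $n$ jobs, a unique source and a unique sink. Job $j$ takes time $p_s(j)$ on the server and $p_c(j)$ on the cloud. The source and the sink run on the server and take no time. For an edge $(i,j)$, job $j$ cannot start before $i$ is complete. If exactly one of the two runs on the server, $j$ must wait a further $c(i,j)$ time units.

All values are nonnegative integers. A processing time $\infty$ forbids a location. In our reductions it can be replaced by any number larger than twice the deadline.

Jobs are not preempted, and the cloud runs any number of them at once. Of any two server jobs, one must be complete when the other starts. In particular, as in [1], a server job of length zero cannot lie strictly inside another server job.

The *makespan* is the completion time of the sink. The *cost* is the sum of $p_c(j)$ over the jobs on the cloud. One either minimizes the makespan under a budget $b$ or the cost under a deadline $d$.

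An *ideal* is a set of jobs that contains all predecessors of its members. The parameter $\psi$ is the largest number of edges leaving an ideal. A *bundle* consists of internally disjoint chains from the source to the sink, and its parameter $\psi$ is the number of chains.

We treat $\psi$ as a constant and assume $0<\varepsilon\le1$. The notation $\tilde O$ hides factors polynomial in $\log n$, $\log(1/\varepsilon)$ and the bit length of the input numbers. SETH [10] states that for every $\delta>0$ there is a $q$ such that $q$-SAT on $v$ variables cannot be decided in time $O(2^{(1-\delta)v})$.

### 1.2 Results

In Section 2 we show that the cost objective with a strict deadline is inapproximable for $\psi=2$ unless P = NP. This answers the question in [1] whether resource augmentation can be avoided for constant $\psi$. The boundary is exact, because $\psi=1$ means a single chain, for which [1] gives an FPTAS. The same construction gives a SETH lower bound for meeting a deadline approximately at any cost.

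Section 3 contains the faster algorithms. Section 4 proves the main result, a joint lower bound in $n$ and $1/\varepsilon$ for strict budgets. It determines the exponent of $1/\varepsilon$ exactly and leaves a gap of one in the exponent of $n$.

**Table 1.** Results for constant $\psi\ge2$ and any $\delta>0$.

| Makespan | Cost | Algorithm | Excluded |
|---|---|---|---|
| factor $1+\varepsilon$ | strict budget, or optimal | $\tilde O(n^{\psi+1}\varepsilon^{-\psi})$ | $O((n/\varepsilon)^{\psi-\delta})$, under SETH |
| factor $1+\varepsilon$ | factor $1+\gamma$ | $\tilde O(n^{2\psi+2}\gamma^{-1}\varepsilon^{-(\psi-1)})$ | $\tilde O(\mathrm{poly}(n)\,\varepsilon^{-(\psi-1-\delta)})$ at any cost, under SETH |
| strict deadline | factor $2^{\mathrm{poly}(n)}$ | – | polynomial time, unless P = NP |

### 1.3 Related Work

A model with unboundedly many machines on both sides was studied by Ait Aba, Munier Kordon and Pallez [2]. For SCS with constant $\psi$, the only lower bound in [1] is weak NP-hardness. The dynamic program there takes time $O(d^{2\psi+3}n^{2\psi+1})$ and is run with a scaled deadline $d=O(n/\varepsilon)$. This gives the bound quoted in the abstract.

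The closest lower bounds concern pseudo-polynomial algorithms. Abboud, Bringmann, Hermelin and Shabtay [3] proved that the linear dependence on the target in Subset Sum is optimal under SETH. They also derived bounds for paths with several criteria. Bringmann, Dürr and Węgrzycki [8] obtained tight bounds for problems on $k$ machines. For example, under SETH they exclude time $2^{o(n)}T^{k-1-\delta}$ for $P_k\|\sum w_jC_j$, where $T$ is the total processing time. These bounds fix the exponent of a numerical parameter, whereas Theorem 5 bounds the product of a numerical and a combinatorial one.

Scheduling a few chains is hard in other models as well. The job shop with three jobs is NP-hard [13]. Bodlaender and van der Wegen [7] proved W[1]-hardness in the number of chains for unit jobs with delays, storing information in the starting times of the chains. Bodlaender and Mallem [6] relate scheduling with delays to the Shuffle Product problem.

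Our main reduction uses two known ideas. The first is to split the variables of a formula into groups and list their assignments [12, 14]. The second is to test equality of several values with one sum, using Behrend's convexity argument [5] as in [3, 4]. The new part is a chain that stores one value in its position and another in its timing, and communicates only by competing for the server.

## 2 Preliminary Results: Meeting a Deadline

The reductions in this section use no communication delays. For vectors $a_j$ and an index set $X$, we write $a(X)=\sum_{j\in X}a_j$. The sum of the entries of a vector $a$ is denoted by $|a|$.

Let $k=\psi-1\ge1$, and let $a_1,\dots,a_m,t\in\mathbb N_0^k$ with $t\le\sum_j a_j$. Set $A=1+\sum_j|a_j|$ and $d_0=(4m+1)A$. We build a bundle with one *leader* and $k$ *followers*.

- The leader consists of jobs $x_1,\dots,x_m$ with $p_s(x_j)=4A$ and $p_c(x_j)=4A+|a_j|$. It ends with a cloud-only job of length $A-|t|$.
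- Follower $i$ has three consecutive jobs for each $j=1,\dots,m$. The first and third are cloud-only and have length $2A$. The middle job $y_{ij}$ has $p_s(y_{ij})=0$ and $p_c(y_{ij})=a_{j,i}$. The chain ends with a cloud-only job of length $A+t_i-\sum_ja_{j,i}$.

**Lemma 1.** *There is a schedule with makespan at most $d_0$ if and only if $a(X)=t$ for some $X$.*

*Proof.* Consider any starting times that respect the precedence constraints and the deadline. Summing the minimum lengths before and after a job gives two facts:

- Job $x_j$ starts by time $4Aj-3A$ and ends no earlier than $4Aj$.
- Job $y_{ij}$ starts in $[4Aj-2A,\,4Aj-A]$.

Hence $y_{ij}$ starts strictly inside the processing interval of $x_j$.

Given a schedule, let $X$ contain the $j$ with $x_j$ on the cloud, and let $Y_i$ contain the $j$ with $y_{ij}$ on the server. By the observation above, $Y_i\subseteq X$. The length of follower $i$ gives $\sum_{j\in Y_i}a_{j,i}\ge t_i$, so $a(X)\ge t$. The length of the leader gives $|a(X)|\le|t|$. Therefore $a(X)=t$.

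Conversely, let $a(X)=t$. Assign the jobs according to $X$ and $Y_i=X$, and run every chain without waiting. Each chain ends at time $d_0$. Whenever some $y_{ij}$ needs the server, the leader is processing $x_j$ on the cloud, so the schedule is valid. ∎

Already for $k=1$, deciding feasibility is therefore NP-hard. Knowing a feasible schedule does not help to approximate the cost.

**Theorem 1.** *Fix $c\in\mathbb N$. Unless P = NP, no polynomial-time algorithm approximates the minimum cost under a strict deadline within a factor $2^{n^c}$. This holds for $\psi=2$, without communication delays, and even if a feasible schedule is supplied.*

*Proof.* Apply the construction with $k=1$ to a Subset Sum instance. After the old sink, append a job $z$ and a new sink. Set
$$K=2^{n^c}\cdot 2d_0+1,\qquad p_c(z)=K,\qquad p_s(z)=K+A,\qquad d=d_0+K+A.$$
With all $x_j$ on the server and all $y_{1j}$ on the cloud, the two chains finish by time $d_0+A$. Putting $z$ on the cloud then gives a feasible schedule.

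By Lemma 1, $z$ can be on the server in a feasible schedule exactly if the Subset Sum instance is solvable. In that case the optimal cost is at most $2d_0$. Otherwise it is at least $K$. ∎

For the next result we use the following consequence of [3]. Under SETH, for no $\delta>0$ can Subset Sum with $m$ numbers and target $T$ be solved in time $T^{1-\delta}\mathrm{poly}(m)$.

**Theorem 2.** *Assume SETH and fix $\psi\ge2$ and $\delta>0$. Given a bundle of $\psi$ chains without delays and a feasible deadline $d$, one cannot find a schedule with makespan at most $(1+\varepsilon)d$, of any cost, in time $\tilde O(\mathrm{poly}(n)\,\varepsilon^{-(\psi-1-\delta)})$.*

*Proof.* We may assume $\delta<1$. Take a Subset Sum instance whose numbers are at most $T$. Let $k=\psi-1$ and $B=\lfloor T^{1/k}\rfloor+1$. Let $a_j$ be the vector of the $k$ digits of the $j$-th number in base $B$.

A set $X$ is a solution exactly if $a(X)=t$ for some $t\in\{0,\dots,mB-1\}^k$ with $\sum_it_iB^{i-1}=T$. Each $t_i$ is determined modulo $B$ by the earlier entries. So there are at most $m^k$ such vectors, and we can enumerate them.

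For each of them with $t\le\sum_ja_j$, build the bundle of Lemma 1. It has $O(m)$ jobs and $d_0=O(m^2B)$. Run the assumed algorithm with $\varepsilon=1/(2d_0)$, stop it at its time bound, and check its output. Since makespans are integers, this decides whether $d_0$ is feasible. The total time is $T^{1-\delta/k}\mathrm{poly}(m,\log T)$, which contradicts [3]. ∎

## 3 A Faster Dynamic Program

Like the program in [1], ours advances through the schedule and remembers only the edges between finished and unfinished jobs. We combine this with the standard device of rounding long jobs to coarse grids. Then only one of the stored times needs $O(n/\varepsilon)$ values, and each of the others needs $O(1/\varepsilon)$.

### 3.1 Rounded Schedules

Call jobs and edges *activities*. Once locations are fixed, the duration of a job is its processing time. The duration of an edge is its delay if its endpoints have different locations, and zero otherwise.

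For a deadline $d$, let
$$\eta=\varepsilon/3,\qquad \sigma=\max\{1,\lfloor\eta d/n\rfloor\},\qquad \nu(p)=\sigma\cdot\max\{1,\lfloor\eta p/\sigma\rfloor\}.$$
If an activity of duration $p$ starts at the integer time $s$, its *closing time* is the first multiple of $\nu(p)$ that is at least $s+p$. This rounding adds at most $\nu(p)-1\le\eta p+\eta d/n$. Moreover, $\sigma\ge\eta d/(2n)$ and $\nu(p)\ge\eta p/2$.

A *run* starts the source at time $0$ and then repeats the following step.

1. Close a running activity with smallest closing time. Call this time $t$.
2. If the activity is a job, choose a location for each direct successor that has none yet. Start all outgoing edges of the job at time $t$.
3. Start at time $t$ any set of unstarted jobs whose incoming edges are all closed. At most one server job may be running afterwards.

The run is *complete* when the sink is closed. The times $t$ never decrease. Hence the starting times of a complete run form a valid schedule, whose makespan is at most the closing time of the sink.

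**Lemma 2.** *For every schedule with makespan at most $d$, there is a complete run with the same locations in which all closing times are at most $(1+\varepsilon)d$.*

*Proof.* Order the jobs by starting time, then by completion time, then topologically. This order extends the precedence constraints, and each server job is complete when the next one starts.

Form an acyclic network on the activities. Each edge follows its tail and precedes its head, and each server job precedes the next server job. Every path in this network has fewer than $2n$ activities and total duration at most $d$.

Start each activity in the step that closes the last of its predecessors in the network. This defines a complete run. Tracing these last predecessors back from the sink shows that it closes by time $d+\eta d+2n\cdot\eta d/n=(1+\varepsilon)d$. ∎

### 3.2 Counting the States

**Theorem 3.** *Let $\psi$ be constant. For a feasible deadline $d$, a schedule with makespan at most $(1+\varepsilon)d$ and cost at most the optimum for $d$ can be found in time $\tilde O(n^{\psi+1}\varepsilon^{-\psi})$. Makespan minimization under a strict budget has an FPTAS with the same time bound.*

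*Proof.* After any step, the closed jobs form an ideal $F$. The *state* of the run consists of the edges leaving $F$, the locations of their heads, and the running activities with their closing times. The edges determine $F$, and the state determines all possible continuations. We discard states with a closing time above $(1+\varepsilon)d$.

We first count the ideals. Consider an antichain that does not contain the source, and remove it together with all its descendants. What remains is an ideal with an edge into every member of the antichain. So antichains have size at most $\psi$. By Dilworth's theorem, the jobs can be covered by $\psi$ chains, and there are at most $(n+1)^\psi$ ideals.

Every running activity is either an edge leaving $F$ or the head of such an edge. In the second case all its incoming edges are closed. Hence at most $\psi$ activities are running. For given $F$, there are $2^{O(\psi)}$ possibilities for these activities, their durations and the stored locations.

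The smallest closing time $\tau$ of a running activity is a multiple of $\sigma$ in $[0,2d]$. This leaves $O(n/\varepsilon)$ values. Any other running activity, say of duration $p$, started by time $\tau$. Its closing time is therefore a multiple of $\nu(p)$ in $[\tau,\tau+p+\nu(p)]$, which leaves $O(1/\varepsilon)$ values. In total there are $O(n^{\psi+1}\varepsilon^{-\psi})$ states.

Each state has $2^{O(\psi)}$ successors. The state determines the number of closed activities, and every step increases this number by one. We charge $p_c(j)$ to the step that starts $j$ on the cloud and compute a cheapest complete run layer by layer. Lemma 2 gives the first claim.

For the second claim, call $d$ *successful* if the procedure returns a schedule within the budget. Every $d$ that is at least the optimal makespan is successful. Binary search finds a successful integer $d$ such that $d=0$ or $d-1$ is unsuccessful. This $d$ is at most the optimal makespan. ∎

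If the cost may be approximated, one power of $1/\varepsilon$ can be saved. This matches Theorem 2.

**Theorem 4.** *Let $\psi$ be constant and $0<\gamma\le1$. For a feasible deadline $d$, a schedule with makespan at most $(1+\varepsilon)d$ and cost at most $1+\gamma$ times the optimum for $d$ can be found in time $\tilde O(n^{2\psi+2}\gamma^{-1}\varepsilon^{-(\psi-1)})$.*

*Proof.* Try each of the at most $n+1$ values for the largest cloud time $w$ used by an optimal schedule, and forbid larger cloud times. If $w>0$, round the cost of each job down to a multiple of $\gamma w/n$. The total rounded cost takes $O(n^2/\gamma)$ values. It differs from the true cost by at most $\gamma w$, and for the correct guess $w$ is at most the optimum.

Use the grid $\nu(p)=\sigma$ for all $p$, for which Lemma 2 remains true. Now shifting all closing times of a state by a multiple of $\sigma$ shifts all its continuations by the same amount. We may therefore store the closing times relative to their minimum $\tau$, add the rounded cost to the state, and keep only the smallest $\tau$ for each state.

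There are $O(n^\psi(n/\varepsilon)^{\psi-1}n^2/\gamma)$ states per guess. For each guess, take a complete run of least rounded cost. Return the cheapest of these runs. ∎

## 4 The Lower Bound for Strict Budgets

**Theorem 5.** *Assume SETH. Fix an integer $\psi\ge2$, a rational $\alpha>0$ and $\delta>0$, and let $\varepsilon=n^{-\alpha}$. No algorithm with running time $O((n/\varepsilon)^{\psi-\delta})$ approximates the minimum makespan under a strict budget within a factor $1+\varepsilon$. This holds even for bundles of $\psi$ chains in which all finite numbers are polynomial in $n$.*

The idea is to give each chain two groups of variables of a formula. The chain has a long section for every assignment of the first group. It uses the server in only one section and passes through all others on the cloud, in negligible time. The second group is stored in the lateness that the chain accumulates.

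Conflicts on the server, the order of a chain and the deadline each enforce only inequalities. The budget will force all of these inequalities to be tight.

### 4.1 An Intermediate Problem

An instance of *Listed Vector Sum* consists of:

- items $1,\dots,m$, each with a class $\rho(j)\in\{1,\dots,R\}$ and a vector $a_j\in\{0,\dots,B-1\}^\psi$;
- a target $t\in\{0,\dots,B-1\}^\psi$;
- for each $i\in\{1,\dots,\psi\}$, a list of item sets $F_{i,1},\dots,F_{i,M}$.

A *solution* is a set $X$ with exactly one item from each class such that $a(X)=t$ and, for every $i$, there is an $\ell$ with $X\subseteq F_{i,\ell}$.

**Lemma 3.** *Fix positive integers $q,g,h$ with $L:=\psi(g+h)\ge q$. A $q$-CNF formula on $v$ variables can be transformed into an equivalent instance of Listed Vector Sum with*
$$R=O(1),\qquad m=O(N^q),\qquad M=N^g,\qquad B\le N^{h+o(1)},$$
*where $N=2^{(1+o(1))v/L}$ is an integer. The transformation takes time $N^{g+q+o(1)}$.*

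*Proof.* Let $s=\lceil\sqrt{v/L}\,\rceil$ and $N=2^{s^2}$. After adding unused variables, split the variables into $L$ blocks of size $s^2$. Give each index $i\in\{1,\dots,\psi\}$ its own $g$ *list blocks* and $h$ *sum blocks*.

*Items.* For every set $Q$ of $q$ blocks, create a class. Its items are the assignments to these blocks that satisfy all clauses whose variables lie in them. If such a class is empty, the formula is unsatisfiable and we are done. Every block occurs in $D=\binom{L-1}{q-1}$ of these classes. In addition, create a *reference class* for each sum block, whose items are its $N$ assignments.

*Lists.* Number the $M=N^g$ assignments to the list blocks of $i$. Let $F_{i,\ell}$ contain all items that do not contradict the $\ell$-th assignment.

*Vectors.* View an assignment to a block as a vector $z\in\{0,\dots,2^s-1\}^s$, and put
$$\mu(z)=(z_1,\dots,z_s,\|z\|_2^2),\qquad U=(2^s,\dots,2^s,s4^s).$$
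Coordinate $i$ of each vector is a number in a mixed radix system. It has $s+1$ digits for each sum block of $i$, and the $e$-th of these has radix $2DU_e+1$. The digits that belong to a sum block are:

- $\mu(z)$ for a non-reference item that assigns $z$ to the block;
- $D(U-\mu(z))$ for the reference item $z$ of the block;
- zero for all other items;
- $DU$ for the target.

The product of the radices of one block is $N\cdot2^{O(s)}$. This gives the bound on $B$. The other size bounds and the running time are immediate.

*Equivalence.* The restrictions of a satisfying assignment to the classes form a solution.

Conversely, let $X$ be a solution. The lists ensure that its items agree on every list block. Since $X$ has one item per class, the $e$-th digits of a block sum to at most $2DU_e$, so no carries occur.

Fix a sum block. Let $z$ be its reference item in $X$, and let $z^1,\dots,z^D$ be the values that the other items of $X$ assign to it. From $a(X)=t$ we get $\sum_e\mu(z^e)=D\mu(z)$, and hence
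$$\sum_{e=1}^D\|z^e-z\|_2^2=D\|z\|_2^2-2\langle Dz,z\rangle+D\|z\|_2^2=0.$$
So the items agree on the sum blocks as well and define one assignment. Every clause lies within some set of $q$ blocks and is therefore satisfied. ∎

### 4.2 The Bundle

Take an instance of Listed Vector Sum with $\psi\ge2$. Define
$$K=m(R+1),\qquad u=3B,\qquad \Lambda=(\psi+1)Ku,$$
$$\Lambda_1=\Lambda+mu,\qquad \Lambda_i=\Lambda\ \ (i\ge2),\qquad d=R\Lambda_1+B.$$

Chain $i$ has an *option job* $(i,\ell,j)$ for every $\ell\le M$ and $j\in F_{i,\ell}$. These jobs are ordered by $\ell$ and, for equal $\ell$, by $\rho(j)$. Before, between and after them we place *separators*, which are cloud-only jobs of length zero.

**Server times and delays.** We state these in units of a large integer $Z$, which is fixed below. Every option job has server time $P=Ku-B$. The edge entering $(i,\ell,j)$ has delay
$$e_i(j)=\begin{cases}(j+m)\,u& \text{if } i=1,\\ \big((i-1)K+j+m\rho(j)\big)\,u& \text{if } i\ge2.\end{cases}$$
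The edge leaving it has delay $\Lambda_i+a_{j,i}-e_i(j)-P$. This is nonnegative because $e_i(j)\le\psi Ku$. The edge from the source has delay zero, and the edge to the sink has delay $d-R\Lambda_i-t_i>0$.

An option job on the server thus takes $\Lambda_i+a_{j,i}$ units together with its two delays. An option job on the cloud causes no delay. The delay before the sink is always incurred.

**Cloud times and budget.** Let $H=2\psi R^2(K+M+B)$. Put $\theta_1(j)=j$ and $\theta_\psi(j)=-j-m\rho(j)$, and let $\theta_i(j)=0$ for all other $i$. The cloud time of an option job, which is not multiplied by $Z$, is
$$p_c(i,\ell,j)=H^3+H^2\,\theta_i(j)+H\,\big(R+1-2\rho(j)\big)\,\ell+[i=1]\,|a_j|.$$
Here $[i=1]$ is one if $i=1$ and zero otherwise. The cloud time is positive, since the coefficients of $H^2$ and $H$ are integers of absolute value less than $H$.

Let $W$ be the sum of these cloud times. Set
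$$Z=2W,\qquad b=W-\Big(\psi R\,H^3-\frac{RK}{2}\,H^2+|t|\Big).$$
All cloud processing together therefore takes at most half a unit. Note that $RK/2=\sum_{r=1}^Rmr$. For constant $R$, the bundle has $O(mM)$ jobs and $d=O(mB)$.

### 4.3 Analysis

We continue to measure time in units of $Z$. Given locations for all jobs, let $(i,\ell_{i,r},j_{i,r})$ be the $r$-th option job of chain $i$ that is on the server. For $r\le R$, define its *phase* as
$$f_{1,r}=j_{1,r}+mr,\qquad f_{i,r}=j_{i,r}+m\rho(j_{i,r})\quad(i\ge2).$$
All phases lie in $\{1,\dots,K\}$.

**Lemma 4.** *Consider starting times that respect the precedence constraints and delays and have makespan less than $d+1$. Then every chain has at most $R$ option jobs on the server. If chain $i$ has exactly $R$, then $\sum_ra_{j_{i,r},i}\le t_i$, and the $r$-th of them starts in $[s_{i,r},\,s_{i,r}+B)$, where*
$$s_{i,r}=(r-1)\Lambda+\big((i-1)K+f_{i,r}\big)u.$$

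*Proof.* Summing along chain $i$ gives
$$\sum_r(\Lambda_i+a_{j_{i,r},i})<R\Lambda_i+t_i+1.$$
Since $t_i+1\le B<\Lambda_i$ and all terms are integers, the first two claims follow.

The part of the chain before the $r$-th server job takes at least $(r-1)\Lambda_i+e_i(j_{i,r})$. This equals $s_{i,r}$ both for $i=1$ and for $i\ge2$. The part from the start of this job to the sink takes at least
$$(R-r+1)\Lambda_i-e_i(j_{i,r})+(d-R\Lambda_i-t_i)=d-s_{i,r}-t_i.$$
So the job starts before time $s_{i,r}+t_i+1\le s_{i,r}+B$. ∎

Next we express the budget constraint. Let $S$ be the set of option jobs on the server, and suppose that it has at most $R$ jobs from each chain. The cost is $W$ minus the sum of the cloud times of the jobs in $S$. Therefore
$$b-\mathit{cost}=H^3\Delta_3+H^2\Delta_2+H\Delta_1+\Delta_0,$$
where
$$\Delta_3=|S|-\psi R,\qquad \Delta_2=\frac{RK}2+\sum_{(i,\ell,j)\in S}\theta_i(j),$$
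$$\Delta_1=\sum_{(i,\ell,j)\in S}\big(R+1-2\rho(j)\big)\ell,\qquad \Delta_0=\sum_{(1,\ell,j)\in S}|a_j|-|t|.$$
These are integers with $|\Delta_2|\le2RK$, $|\Delta_1|\le\psi R^2M$ and $|\Delta_0|\le\psi RB$. All three bounds are less than $H$. We obtain:

$(*)$ *The budget is met exactly if $\Delta_3,\Delta_2,\Delta_1,\Delta_0$ are all zero or the first nonzero one is positive.*

**Lemma 5.** *If the instance has a solution, there is a schedule with cost $b$ and makespan at most $d+\frac12$.*

*Proof.* Let $X=\{j_1,\dots,j_R\}$ be a solution, with $\rho(j_r)=r$ and $X\subseteq F_{i,\ell_i}$. Put the jobs $(i,\ell_i,j_r)$ on the server and all other option jobs on the cloud. Then $j_{i,r}=j_r$ and $f_{i,r}=j_r+mr$ for all $i$. Substituting shows that all four $\Delta$'s vanish, so the cost is $b$.

Run every chain without waiting. Because $a(X)=t$, the server times and delays of each chain sum to $d$. Its cloud times add at most $\frac12$.

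It remains to exclude conflicts on the server. By Lemma 4, the $r$-th server job of any chain starts after $(r-1)\Lambda$ and ends before
$$(r-1)\Lambda+\psi Ku+B+P=r\Lambda.$$
So jobs with different $r$ do not overlap. For equal $r$ we have $s_{i+1,r}-s_{i,r}=Ku$. The job of chain $i+1$ therefore starts more than $Ku-B=P$ after the job of chain $i$. ∎

**Lemma 6.** *If there is a schedule with cost at most $b$ and makespan less than $d+1$, the instance has a solution.*

*Proof.* We show in turn that each $\Delta$ is at most zero. By $(*)$, it must then be zero.

*Every chain uses the server $R$ times.* Lemma 4 gives $\Delta_3\le0$. Hence $\Delta_3=0$, and each chain has exactly $R$ option jobs on the server.

*The chains choose the same items, one from each class.* Suppose that $f_{i+1,r}<f_{i,r}$. Then $u\le s_{i+1,r}-s_{i,r}\le(K-1)u$. By Lemma 4, the difference of the two actual starting times lies strictly between $u-B>0$ and $(K-1)u+B<P$. The two jobs would overlap on the server. Therefore $f_{1,r}\le f_{2,r}\le\dots\le f_{\psi,r}$ for every $r$, and
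$$\Delta_2=\sum_{r=1}^R(f_{1,r}-f_{\psi,r})\le0.$$
So $\Delta_2=0$, and all phases with the same $r$ are equal. For $i\ge2$ this says
$$j_{1,r}+mr=j_{i,r}+m\rho(j_{i,r}).$$
Items are numbers in $\{1,\dots,m\}$, so reducing modulo $m$ gives $j_{i,r}=j_{1,r}=:j_r$. Since $\psi\ge2$, it also follows that $\rho(j_r)=r$. Let $X=\{j_1,\dots,j_R\}$.

*Each chain stays within one set of its list.* The order of chain $i$ gives $\ell_{i,1}\le\dots\le\ell_{i,R}$. Hence
$$\Delta_1=\sum_{i}\sum_{r}(R+1-2r)\,\ell_{i,r}=-\sum_i\sum_{r<r'}(\ell_{i,r'}-\ell_{i,r})\le0.$$
So $\Delta_1=0$, and $\ell_{i,r}$ does not depend on $r$. Thus $X\subseteq F_{i,\ell_{i,1}}$ for every $i$.

*The sum is exact.* Lemma 4 gives $a(X)\le t$, so $\Delta_0=|a(X)|-|t|\le0$. Hence $\Delta_0=0$ and $a(X)=t$. ∎

*Proof of Theorem 5.* Suppose that such an algorithm exists. We may assume $\delta\le1$. For a given $q$, choose a large $g$ for which
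$$h=\alpha(g+q+1)-q-1$$
is a positive integer. Apply Lemma 3 to a $q$-CNF formula on $v$ variables and build the bundle.

If $b<0$, the formula is unsatisfiable by Lemma 5. Otherwise the budget is feasible, since all option jobs can be put on the server at cost zero.

The bundle has $O(N^{g+q})$ jobs. For large $v$, we pad it to exactly $n=N^{g+q+1}$ jobs by inserting separators directly after the source, joined by edges of delay zero. Then
$$1/\varepsilon=n^\alpha=N^{h+q+1}>2d+1,$$
because $d=O(mB)\le N^{h+q+o(1)}$. We also have $H=O(n+1/\varepsilon)$ and $W=O(nH^3)$, so all finite numbers are polynomial in $n$.

Since $(1+\varepsilon)(d+\frac12)<d+1$, Lemmas 5 and 6 show that the algorithm returns a makespan below $d+1$ exactly if the formula is satisfiable. The construction takes time $n^{1+o(1)}$. So the total time is of order
$$(n/\varepsilon)^{\psi-\delta}=N^{(g+h+2q+2)(\psi-\delta)}=2^{(1+o(1))\left(1-\frac\delta\psi\right)\left(1+\frac{2q+2}{g+h}\right)v}.$$
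For sufficiently large $g$, this is $O(2^{(1-\delta/(2\psi))v})$. The saving $\delta/(2\psi)$ does not depend on $q$, which contradicts SETH. ∎

**Remark.** Use the deadline $(d+\frac12)Z$ and compare the returned cost with $b$. The same proof then gives the lower bound for finding a schedule of at most optimal cost with a $(1+\varepsilon)$-augmented deadline. So it covers both parts of Theorem 3.

**Corollary 1.** *Assume SETH, fix $\psi\ge2$, and consider an FPTAS for the makespan under a strict budget. If it runs in time $\tilde O(n^x\varepsilon^{-y})$, then $x\ge\psi$ and $y\ge\psi$. If it runs in time $\tilde O(n^x+\varepsilon^{-x})$, then $x\ge2\psi$.*

*Proof.* In the first case, Theorem 5 gives $x+\alpha y\ge\psi(1+\alpha)$ for every rational $\alpha>0$. Let $\alpha$ tend to zero and to infinity. In the second case, take $\alpha=1$. ∎

## 5 Future Work

**The remaining factor.** Theorems 3 and 5 differ by a factor $n$, which we have not removed. It comes from storing one absolute time precisely enough to survive $n$ roundings.

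**Budget slack.** Theorem 5 relies on the budget being strict. With approximate cost, Theorems 2 and 4 settle the exponent of $1/\varepsilon$ under SETH, but not that of $n$.

**Restricted machines.** The main reduction uses both unrelated processing times and communication delays. We do not know whether the product bound holds when either feature is absent.
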